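# LOWER BOUNDS ON THE NUMBER OF OUTER ITERATIONS OF DETERMINISTIC METHODS FOR SYMMETRIC COMPLEMENTARITY PROBLEMS WITH A DIAGONAL NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the complementarity problem for $Au+\Phi(u)+q$, where $A$ is a symmetric matrix of order $n$ with eigenvalues at least $\mu$, and $\Phi$ is diagonal with Lipschitz constant $\lambda<\mu$. A method with inner iteration evaluates $\Phi$ once per outer step and works with $A$ in between. We ask how many outer steps a deterministic method needs to reduce a bound on the Euclidean error by a factor $\varepsilon$ when all inner work is free. Let $\kappa=(\mu+\lambda)/(\mu-\lambda)$. For $\kappa\ge16$, $\varepsilon\le1/2$ and $n\ge21$, we prove that the worst-case number is at least a constant times
$$\min\Big\{\sqrt\kappa\,\log\frac1\varepsilon,\ \frac{\log n}{\log\log n}\Big\}.$$
This order is attained if, in addition, $\log(\kappa/\varepsilon)\le(\log n)^{1/3}$. For every $\kappa>1$, we also show that no deterministic method beats the convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ uniformly in $n$, although $A$ is known and $\Phi$ is diagonal.

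**Keywords** Nonlinear complementarity problem, inner iteration, diagonal mapping, lower bound, oracle complexity.

**MSC(2010)** 90C33, 90C60, 65Y20.

## 1. Introduction

This paper is concerned with the nonlinear complementarity problem (NCP) of finding $u\in\mathbb R^n$ with
$$u\ge0,\qquad F(u)=Au+\Phi(u)+q\ge0,\qquad u^TF(u)=0. \tag{1.1}$$
The mapping $\Phi$ is differentiable and diagonal, so that $\Phi_i$ depends on $u_i$ alone. We assume throughout that
$$A=A^T,\qquad \lambda_{\min}(A)\ge\mu,\qquad |\Phi_i'|\le\lambda\quad(1\le i\le n),\qquad 0<\lambda<\mu, \tag{1.2}$$
and we write
$$\kappa=\frac{\mu+\lambda}{\mu-\lambda},\qquad \rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Modulus-based matrix splitting methods were introduced by Bai [2] for linear complementarity problems, and Zhang [15] used them as inner iterations. Xia and Li [14] and Huang and Ma [7] extended them to weakly nonlinear problems. Ma and Wang [8] proposed to freeze $\Phi(u^{(k)})$ during several modulus-based steps, so that more inner work buys fewer outer steps. Their Theorem 3.2 treats (1.2) with an entrywise positive $A$. As the number of inner steps grows, its bound on the outer convergence factor tends to $\lambda/\mu=(\kappa-1)/(\kappa+1)$. For large $\kappa$, this corresponds to order $\kappa\log(1/\varepsilon)$ outer steps. We ask how far this number can be reduced by any inner procedure and any deterministic choice of evaluation points.

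For a general gradient mapping $\Phi$, such questions are well understood. Nemirovski and Yudin [9] and Nesterov [10] proved lower bounds of order $\sqrt\kappa\log(1/\varepsilon)$, and the factor in Nesterov's example is $\rho_\kappa$. Drori and Taylor [5, 12] found the exact bound and a method attaining it. Recently, Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [13] extended that method to composite problems, which include (1.1) under (1.2). These lower bounds hide the coupling between the variables in the unknown function. They do not apply to (1.1), where the coupling is known and one evaluation samples every unknown scalar function.

A diagonal unknown part can indeed help. Hochbaum and Shanthikumar [6] and Chubanov [3] gave polynomial algorithms for separable convex programs, the former under a bound on subdeterminants. For a sum of convex Lipschitz terms whose numbers of variables add up to $m$, Dong et al. [4] showed that $O(m\log(m/\varepsilon))$ queries to single terms suffice and that $\Omega(m\log(1/\varepsilon))$ are necessary. Their lower bound uses uncoupled terms, so it gives only order $\log(1/\varepsilon)$ when scalar terms are evaluated together. We know of no earlier lower bound for (1.1)–(1.2), with free inner work, that grows with $\kappa$ or $n$.

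We use the following notation. The norm $\|\cdot\|$ is Euclidean, $|x|$ is the entrywise absolute value, $\mathbf 1$ is the vector of ones, and $\mathbf e_i$ is a coordinate vector. Logarithms without a base are natural. Let $N(n,\kappa,\varepsilon)$ be the least number of evaluations of $\Phi$ with which a deterministic method, started within distance $1$ of the solution, can guarantee error at most $\varepsilon$.

Our main result is that
$$N(n,\kappa,\varepsilon)=\Theta\Big(\min\Big\{\sqrt\kappa\,\log\frac1\varepsilon,\ \frac{\log n}{\log\log n}\Big\}\Big) \tag{1.3}$$
with absolute constants, provided that $\kappa\ge16$, $\varepsilon\le1/2$ and $\log(\kappa/\varepsilon)\le(\log n)^{1/3}$. For the lower bound, the last condition can be replaced by $n\ge21$. Thus, uniformly in the dimension, the factor $\kappa$ in the count from [8] can be improved to $\sqrt\kappa$ and no further. The first term of the upper bound follows from [13]. The second term and the lower bound are proved here.

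Section 2 defines the class of methods and presents a method based on geometric grids. Section 3 proves the upper bounds. Section 4 constructs the hard example and proves the lower bounds, and Section 5 concludes.

## 2. Methods with inner iteration

We start from a standard reformulation. Put
$$Q=\frac{A-\mu I}{\mu-\lambda},\qquad p=\frac{q}{\mu-\lambda},\qquad \Psi(u)=\frac{\Phi(u)+\mu u}{\mu-\lambda}, \tag{2.1}$$
and define
$$h(u)=\tfrac12u^TQu+p^Tu,\qquad \psi_i(t)=\int_0^t\Psi_i(s)\,ds,\qquad \psi(u)=\sum_i\psi_i(u_i),\qquad J=h+\psi .$$

**Lemma 2.1.** *Condition (1.2) holds if and only if $Q$ is symmetric positive semidefinite and $1\le\Psi_i'\le\kappa$ for all $i$. In this case (1.1) has a unique solution $u^*$. It minimizes $J$ over $\mathbb R^n_+$, and*
$$J(u)-J(u^*)\ge\tfrac12\|u-u^*\|^2\qquad\text{for all }u\ge0. \tag{2.2}$$

**Proof.** The first statement follows from (2.1). The function $J$ is $1$-strongly convex and $F=(\mu-\lambda)\nabla J$. Hence (1.1) is the optimality condition for minimizing $J$ over $\mathbb R^n_+$, and strong convexity gives existence, uniqueness and (2.2). □

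An evaluation of $\Phi$ is equivalent to one of $\Psi$. We therefore work with $(Q,p,\Psi)$, and $\lambda,\mu$ enter only through $\kappa$.

**Definition 2.1.** A problem is *admissible* if it satisfies (1.2) and comes with an initial vector $u^{(0)}\ge0$ such that $\|u^{(0)}-u^*\|\le1$. A *method with $T$ outer steps* is a deterministic procedure that receives $A,q,\lambda,\mu,u^{(0)}$, evaluates $\Phi$ at $T$ adaptively chosen points of $\mathbb R^n$, and returns a vector $\hat u$. All other computation is unrestricted.

Let $\mathcal E(n,\kappa,T)$ be the infimum, over these methods, of the supremum of $\|\hat u-u^*\|$ over admissible problems of order $n$. Let $N(n,\kappa,\varepsilon)$ be the least $T$ for which some method guarantees $\|\hat u-u^*\|\le\varepsilon$.

**Remark 2.1.** Any other known initial radius can be scaled to $1$. The definition covers the method of [8] with every splitting, every parameter matrix and every sequence of inner iteration counts, because its $k$th outer step uses $\Phi$ only through $\Phi(u^{(k)})$.

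We now give a method that uses the diagonal form. In place of a frozen value of $\Psi$, its inner problem contains a piecewise linear model built from all values seen so far. Such models are classical in separable programming [6]. Here a coarse grid covering all magnitudes is evaluated once, and the later grids have sizes independent of $n$.

**Method 2.1** (Inner iteration with geometric grids)**.**

*Step 1.* Choose $0<\varepsilon\le1/2$ and a grid ratio $\gamma\ge2$. Put
$$m=3\gamma,\qquad \zeta=\frac{\varepsilon}{\kappa\sqrt{10m}},\qquad k_*=\Big\lceil m\log\frac{2\kappa}{\varepsilon^2}\Big\rceil,$$
$$K_0=\Big\lceil\log_\gamma\frac{\sqrt n}{\zeta}\Big\rceil,\qquad K_1=\Big\lceil\log_\gamma\frac1\zeta\Big\rceil .$$
Evaluate $\Psi$ at $u^{(0)}\pm\sqrt\kappa\,\gamma^{-j}\mathbf 1$ for $j=0,\dots,K_0$. Set $k:=0$.

*Step 2.* Compute $u^{(k+1)}$ as follows.

(1) With $\xi=|u^{(k)}-u^{(0)}|$, evaluate $\Psi$ at $u^{(k)}$ and at $u^{(k)}\pm\gamma^{-j}\xi$ for $j=0,\dots,K_1$.

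(2) Let $\mathcal T_i$ be the set of $i$th entries of all points evaluated so far. Define
$$\bar\Psi_i(t)=\begin{cases}\min\limits_{s\in\mathcal T_i}\big[\Psi_i(s)+\max\{t-s,\kappa(t-s)\}\big],& t\ge u_i^{(k)},\\[2mm] \max\limits_{s\in\mathcal T_i}\big[\Psi_i(s)+\min\{t-s,\kappa(t-s)\}\big],& t\le u_i^{(k)}.\end{cases}$$

(3) Let $u^{(k+1)}$ solve the complementarity problem for $Qu+\bar\Psi(u)+p$.

*Step 3.* If $k=k_*$, return $u^{(k+1)}$. Otherwise set $k:=k+1$ and go to Step 2.

**Remark 2.2.** The function $\bar\Psi_i$ agrees with $\Psi_i$ on $\mathcal T_i$. It is continuous and piecewise linear, with slopes $1$ and $\kappa$. It is at least $\Psi_i$ to the right of $u_i^{(k)}$ and at most $\Psi_i$ to the left. The inner problem in (3) is therefore an explicit, strongly convex, piecewise quadratic program, whose solution needs no evaluation of $\Phi$. Every evaluation in Steps 1 and 2 counts as one outer step in Definition 2.1.

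## 3. Convergence analysis

We first record the bound that does not use the diagonal form. It is a consequence of [13].

**Theorem 3.1.** *For all $n\ge1$, $\kappa>1$, $T\ge0$ and $0<\varepsilon<1$,*
$$\mathcal E(n,\kappa,T)\le2\rho_\kappa^{T/2},\qquad N(n,\kappa,\varepsilon)\le\big\lceil\sqrt\kappa\,\log(2/\varepsilon)\big\rceil .$$

**Proof.** We use [13, Theorem 2.1], which states the following. Let $\psi$ be $1$-strongly convex with $\kappa$-Lipschitz gradient, let $g$ be proper, closed and convex, and let $u^*$ minimize $\psi+g$. After $k$ gradients of $\psi$ and $k$ proximal steps for $g$, the method Prox-ITEM returns $z^k$ with
$$\|z^k-u^*\|^2\le\frac{\|u^{(0)}-u^*\|^2}{1+a_k/\kappa},$$
where
$$a_0=0,\qquad \sqrt{a_{k+1}}=\frac{\sqrt{1+a_k}+\sqrt{1+a_k/\kappa}}{1-1/\kappa}.$$
This recursion is the square root of [13, (1.2)].

Take for $g$ the sum of $h$ and the indicator function of $\mathbb R^n_+$. Its proximal steps are linear complementarity problems with known data. Define $\alpha_k$ and $\beta$ by $\sinh\alpha_k=\sqrt{a_k/\kappa}$ and $\tanh\beta=\kappa^{-1/2}$. Then
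$$\sinh\alpha_{k+1}\ge\cosh^2\beta\,(\sinh\alpha_k+\tanh\beta\cosh\alpha_k)\ge\sinh(\alpha_k+\beta).$$
Hence $\alpha_T\ge T\beta$, and the error is at most $1/\cosh(T\beta)\le2e^{-T\beta}$. Both claims follow from $e^{-2\beta}=\rho_\kappa$ and $\beta\ge\kappa^{-1/2}$. □

For Method 2.1, we compare the inner solution with a shortened step towards $u^*$. This kind of comparison is also used in iterative refinement for $\ell_p$ regression [1].

**Theorem 3.2.** *Let $\kappa>1$, $0<\varepsilon\le1/2$ and $\gamma\ge2$. On every admissible problem, Method 2.1 returns a vector within distance $\varepsilon$ of $u^*$. For an absolute constant $C$, it follows that*
$$N(n,\kappa,\varepsilon)\le\frac{\log n}{\log\gamma}+C\gamma\log^2\frac\kappa\varepsilon . \tag{3.1}$$

**Proof.** Fix $k$, and write $z=u^{(k)}$ and $\Delta_k=J(u^{(k)})-J(u^*)$. Define
$$\bar\psi_i(t)=\psi_i(z_i)+\int_{z_i}^t\bar\Psi_i(s)\,ds,\qquad \bar J(u)=h(u)+\sum_i\bar\psi_i(u_i).$$
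The vector $u^{(k+1)}$ minimizes $\bar J$ over $\mathbb R^n_+$. By Remark 2.2,
$$J(u)\le\bar J(u)\le J(u)+\frac\kappa2\|u-z\|^2 .$$
Taking $u=z$ gives $\Delta_{k+1}\le\Delta_k$. Taking $u=u^*$ at $k=0$ gives $\Delta_1\le\kappa/2$.

Now let $k\ge1$. By (2.2), we have $\|z-u^*\|\le\sqrt\kappa$, and so $\|\xi\|\le2\sqrt\kappa$. Put
$$\delta_i=\zeta\max\{\xi_i,\sqrt{\kappa/n}\},\qquad\text{so that}\qquad\sum_i\delta_i^2\le5\kappa\zeta^2 .$$
We claim that, for $\delta_i\le t\le\sqrt\kappa/m$, both $[z_i+t,z_i+mt]$ and $[z_i-mt,z_i-t]$ meet $\mathcal T_i$.

If $t\le\xi_i$, then $\gamma^{-K_1}\xi_i\le t\le\xi_i$. One of the offsets $\gamma^{-j}\xi_i$ of Step 2 thus lies in $[t,\gamma t]$, which proves the claim in this case.

If $t>\xi_i$, then $m-1\ge2\gamma$ shows that the two intervals contain $u_i^{(0)}+[2t,2\gamma t]$ and $u_i^{(0)}-[2t,2\gamma t]$, respectively. Since $\sqrt\kappa\,\gamma^{-K_0}\le2t\le\sqrt\kappa$, one of the offsets of Step 1 lies in $[2t,2\gamma t]$. The claim follows.

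The functions $\bar\Psi_i$ and $\Psi_i$ are increasing and agree on $\mathcal T_i$. For $\delta_i\le t\le\sqrt\kappa/m$, the claim therefore gives
$$\bar\Psi_i(z_i+t)\le\Psi_i(z_i+mt),\qquad \bar\Psi_i(z_i-t)\ge\Psi_i(z_i-mt).$$
For $0\le t<\delta_i$, both inequalities hold up to an error $\kappa t$, because $|\bar\Psi_i(z_i\pm t)-\Psi_i(z_i)|\le\kappa t$. Integration yields, for $|t|\le\sqrt\kappa/m$,
$$\bar\psi_i(z_i+t)\le\Big(1-\frac1m\Big)\psi_i(z_i)+\frac1m\psi_i(z_i+mt)+\frac\kappa2\delta_i^2 . \tag{3.2}$$

Apply (3.2) with $t=(u_i^*-z_i)/m$. Since $z+(u^*-z)/m\ge0$ and $h$ is convex,
$$\Delta_{k+1}\le\bar J\Big(z+\frac{u^*-z}{m}\Big)-J(u^*)\le\Big(1-\frac1m\Big)\Delta_k+\frac52\kappa^2\zeta^2 .$$
Consequently,
$$\Delta_{k_*+1}\le\frac\kappa2e^{-k_*/m}+\frac52m\kappa^2\zeta^2\le\frac{\varepsilon^2}{4}+\frac{\varepsilon^2}{4},$$
and (2.2) gives the required accuracy.

The method makes $2(K_0+1)+(k_*+1)(2K_1+3)$ evaluations. With $\Lambda=\log(\kappa/\varepsilon)\ge\log2$, we have
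$$K_1=O(\Lambda),\qquad k_*=O(\gamma\Lambda),\qquad K_0\le K_1+1+\frac{\log n}{2\log\gamma}.$$
This proves (3.1). □

## 4. Lower bounds

A vector of given Euclidean length may have a few large entries or many small ones. An evaluation of $\Psi$ tests only one magnitude in each coordinate. In the example below, the variables form a chain of blocks, and in each block $\Psi$ is linear except near one hidden magnitude. The set of coordinates where it is nonlinear encodes the support and magnitude of the solution in the next block. A method can then be forced to discover the blocks one at a time.

The adversary argument and the geometrically decreasing weights along a chain come from [9, 10]. The successive disclosure of addresses resembles pointer chasing [11], and we encode the addresses with the standard Hadamard code. The additional idea is to hide magnitudes, since a diagonal mapping cannot hide a rotation.

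Fix an integer $T\ge0$ and real numbers
$$r>1,\qquad\theta>1,\qquad\theta^2r^2\le\kappa,\qquad0<\eta<1/8. \tag{4.1}$$
Define integers $L,M,B$ and a number $\rho\in(0,1)$ by
$$L=T+1,\qquad M=\Big\lceil\frac L\eta\Big\rceil,\qquad B=\Big\lfloor\frac{4\theta^2r^2}{(\theta-1)^2}\Big\rfloor+1,\qquad \frac{\rho^2}{1-\rho^2}=(1-8\eta)\frac{(r-1)^2}{4r}. \tag{4.2}$$
Note that $B\ge5$. We first construct the scalar nonlinearity.

**Lemma 4.1.** *There are a closed interval $W\subset(0,\infty)$, whose endpoints have ratio less than $B$, and a function $\chi\in C^\infty(\mathbb R)$ such that*
$$1\le\chi'\le\kappa,\qquad\chi(1)=\theta r^2,\qquad\int_0^t\chi(s)\,ds=\frac{\theta t^2}{2}\quad\text{for }t\notin W .$$

**Proof.** Put
$$w_1=1-\frac1\theta,\qquad w_2=\frac{\theta r^2}{\theta-1},\qquad a=\theta(r^2-1),\qquad W=[w_1,4w_2].$$
Then $4w_2/w_1<B$. The tent function with base $[w_1,w_2]$ and peak value $a$ at $1$ has slopes
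$$\theta^2(r^2-1)<\kappa-\theta\qquad\text{and}\qquad-(\theta-1)\frac{a}{a+1}>1-\theta .$$
These inequalities are strict, so the corners can be rounded. We obtain a smooth $\phi_+$ supported in $[w_1,w_2]$ with
$$0\le\phi_+\le a,\qquad\phi_+(1)=a,\qquad1-\theta\le\phi_+'\le\kappa-\theta.$$
Its integral is at most $aw_2<(\theta-1)w_2^2$.

The tent function with base $[w_2,4w_2]$ and slopes $\pm(\theta-1)$ has area $\frac94(\theta-1)w_2^2$. By rounding it and scaling it down, we obtain a smooth $\phi_-$ supported in $[w_2,4w_2]$, with $|\phi_-'|\le\theta-1$ and with the same integral as $\phi_+$. Since $2\theta-1\le\kappa$, the function $\chi(t)=\theta t+\phi_+(t)-\phi_-(t)$ has the stated properties. □

**Example 4.1.** Let $n\ge B^{5M}$. We construct a known quadratic part and a finite family of diagonal mappings.

*(a) Addresses.* Put $K=B^{2(M-1)}$. For each $s=0,\dots,M-1$, partition $\{1,\dots,K\}$ into consecutive intervals of length $B^{2s}$. Let $V$ be the set of all these intervals, and let $D=|V|$. Then $M\le D\le2K$.

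Choose $d$ with $D<2^d\le2D$, and give the intervals $I\in V$ distinct nonzero labels $c(I)\in\mathbb F_2^d$. Define
$$S=\mathbb F_2^d\times\{1,\dots,K\},\qquad G(I)=\mathbb F_2^d\times I,$$
$$C(I,I')=\{(\alpha,i)\in G(I):\ \alpha\cdot c(I')=0\}.$$
Distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Hence
$$|C(I,I')|=\tfrac12|G(I)|,\qquad|C(I,I')\setminus C(I,I'')|=\tfrac14|G(I)|\quad(I'\ne I''). \tag{4.3}$$

*(b) Candidate solutions.* For $1\le j\le L$ and $I\in V$, define $b_j(I)>0$ by
$$r^2\,b_j(I)^2\,|G(I)|=(1-\rho^2)\rho^{2(j-1)}. \tag{4.4}$$
Multiplying the length of $I$ by $B^2$ divides $b_j(I)$ by $B$. Thus, for fixed $j$, the windows $b_j(I)W$ belonging to different lengths are disjoint.

Let $z_j(I,I')\in\mathbb R^S$ equal $rb_j(I)$ on $C(I,I')$, equal $b_j(I)$ on the rest of $G(I)$, and vanish elsewhere. A *path* is a sequence $\sigma=(I_1,\dots,I_{L+1})$ in $V$ with $I_1=\{1\}$. To it we attach the vector
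$$x(\sigma)=\big(z_1(I_1,I_2),\dots,z_L(I_L,I_{L+1}),\ \rho^L\mathbf e_{I_{L+1}}\big)\in(\mathbb R^S)^L\times\mathbb R^V .$$
We call its $L+1$ parts *blocks*. By (4.3), (4.4) and $r>1$,
$$\|x(\sigma)\|^2<\sum_{j=1}^L(1-\rho^2)\rho^{2(j-1)}+\rho^{2L}=1. \tag{4.5}$$
Let $X$ be the convex hull of all the vectors $x(\sigma)$.

*(c) The known part.* Write $x=(x^1,\dots,x^{L+1})$. Introduce variables $f_{j,I,I'}$ for $1\le j\le L$ and $I,I'\in V$, with only $I=I_1$ allowed when $j=1$. Consider the linear equations
$$\begin{gathered}\sum_{I'}f_{1,I_1,I'}=1,\qquad\sum_If_{j,I,I'}=\sum_{I''}f_{j+1,I',I''}\quad(j<L,\ I'\in V),\\ x^j=\sum_{I,I'}f_{j,I,I'}\,z_j(I,I')\quad(j\le L),\qquad x^{L+1}=\rho^L\sum_{I,I'}f_{L,I,I'}\,\mathbf e_{I'} .\end{gathered} \tag{4.6}$$
A nonnegative unit flow in a layered graph is a convex combination of paths. Therefore (4.6) and $f\ge0$ imply $x\in X$.

The number of variables so far is at most
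$$L2^dK+D+LD^2\le8LK^2+2K<11LK^2\le B^{5M},$$
where the last step uses $11\le B^4$ and $L\le B^M$. Append slack variables to $f$ until $(x,f)$ has $n$ entries; there is at least one of them. Add the equation
$$\mathbf 1^Tx+\mathbf 1^Tf=\Gamma,\qquad\text{where }\ \Gamma=L+\max_\sigma\mathbf 1^Tx(\sigma). \tag{4.7}$$
For each path $\sigma$, there is $f(\sigma)\ge0$ such that $(x(\sigma),f(\sigma))$ solves (4.6) and (4.7).

Let $R_1(x,f)$ be the sum of the squared residuals of (4.6), and let $R_2(x,f)$ be the squared residual of (4.7). For $\tau>0$, take $u=(x,\tau f)$ as the unknown and put
$$h_\tau(u)=\tau^{-1}R_1(x,f)+P_\tau R_2(x,f).$$
The Hessian of $R_2$ with respect to $u$ is entrywise positive. Choose $P_\tau\ge\tau^{-1}$ so large that the Hessian of $h_\tau$ is entrywise positive too. Define $Q$ and $p$ by
$$h_\tau(u)=\tfrac12u^TQu+p^Tu+\text{const}.$$
Then $Q$ is positive semidefinite, and the matrix $A$ given by (2.1) is entrywise positive.

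*(d) The unknown part.* Choose a path $\sigma$ and sets $H_j\subset G(I_j)$ with $|H_j|\le\eta|G(I_j)|$ for $1\le j\le L$. For the coordinates $i$ of block $j$ that lie in $G(I_j)\setminus(C(I_j,I_{j+1})\cup H_j)$, put
$$\Psi_i(t)=b\,\chi(t/b),\qquad b=b_j(I_j).$$
For all other coordinates of $u$, put $\Psi_i(t)=\theta t$. These choices give a finite family $\mathcal F$ of smooth diagonal mappings with $1\le\Psi_i'\le\kappa$ and $\Psi(0)=0$.

The sets $H_j$ will contain the coordinates that a method has tested too early. The next lemma shows that they do not affect the limiting solution.

**Lemma 4.2.** *Let $\Psi\in\mathcal F$ have path $\sigma$. As $\tau\to0$, the solution of the NCP in Example 4.1 tends to $(x(\sigma),0)$.*

**Proof.** Write $\psi(x)$ and $\Psi(x)$ for the parts belonging to the coordinates of $x$. We first show that $x(\sigma)$ is the unique minimizer of $\psi$ on $X$. By strict convexity, it is enough to prove
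$$\Psi(x(\sigma))^T\big(x(\sigma')-x(\sigma)\big)\ge0\qquad\text{for every path }\sigma'\ne\sigma . \tag{4.8}$$
Let $j$ be the first index with $I'_{j+1}\ne I_{j+1}$. The blocks before $j$ contribute zero to (4.8).

For block $j$, abbreviate $G=G(I_j)$, $b=b_j(I_j)$, $C=C(I_j,I_{j+1})$ and $C'=C(I_j,I'_{j+1})$. The difference $x(\sigma')-x(\sigma)$ is nonzero on two sets.

- On $C\setminus C'$, it equals $-(r-1)b$, and $\Psi(x(\sigma))$ equals $\theta rb$.
- On $C'\setminus C$, it equals $(r-1)b$. There $\Psi(x(\sigma))$ equals $\theta r^2b$ outside $H_j$ and $\theta b$ in $H_j$.

By (4.3), block $j$ therefore contributes at least
$$\begin{aligned}\theta(r-1)b^2|G|\Big[\frac{r^2-r}{4}-\eta(r^2-1)\Big]&=\theta(r-1)^2b^2|G|\Big[\frac r4-\eta(r+1)\Big]\\ &\ge\theta\,r^2b^2|G|\,(1-8\eta)\frac{(r-1)^2}{4r}\\ &=\theta\rho^{2j}.\end{aligned}$$
Here we used $r+1\le2r$, and then (4.2) and (4.4).

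In the later blocks, the product of $\Psi(x(\sigma))$ with $x(\sigma')$ is nonnegative, because both vectors are nonnegative. In a block $l\le L$, each entrywise product of $\Psi(x(\sigma))$ with $x(\sigma)$ is at most $\theta r^2b_l(I_l)^2$ on $G(I_l)$ and is zero elsewhere. By (4.4), the blocks after $j$ thus contribute at least
$$-\theta\Big[\sum_{l=j+1}^L(1-\rho^2)\rho^{2(l-1)}+\rho^{2L}\Big]=-\theta\rho^{2j}.$$
This proves (4.8).

Now let $u_\tau=(x_\tau,\tau f_\tau)\ge0$ solve the NCP. By Lemma 2.1, we may compare it with $(x(\sigma),\tau f(\sigma))$, where $h_\tau$ vanishes. This gives
$$h_\tau(u_\tau)+\psi(x_\tau)\le\psi(x(\sigma))+\tfrac12\theta\tau^2\Gamma^2 . \tag{4.9}$$
Since $\psi\ge0$, both $R_1(x_\tau,f_\tau)$ and $R_2(x_\tau,f_\tau)$ tend to zero. The second limit and nonnegativity show that $(x_\tau,f_\tau)$ stays bounded.

Every limit point $(x,f)$ is nonnegative and solves (4.6), so $x\in X$. By (4.9), it also satisfies $\psi(x)\le\psi(x(\sigma))$. Hence $x=x(\sigma)$. Finally, $\tau f_\tau\to0$. □

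**Theorem 4.1.** *Assume (4.1) and (4.2), and let $n\ge B^{5M}$. There are an entrywise positive symmetric matrix $A$ and a vector $q$ with the following property. For every deterministic method with $T$ outer steps, there is a $C^\infty$ diagonal mapping $\Phi$ such that the problem with $u^{(0)}=0$ is admissible and*
$$\|\hat u-u^*\|\ge(1-\eta)\rho^{T+1}.$$
*This remains true if an evaluation at $y$ also returns, for every $i$, the integral $\int_0^{y_i}\Phi_i$ and all derivatives of $\Phi_i$ at $y_i$.*

**Proof.** The family $\mathcal F$ is finite. By Lemma 4.2 and (4.5), we can fix $\tau$ so that every member of $\mathcal F$ satisfies
$$\|u^*\|\le1,\qquad\|u^*-(x(\sigma),0)\|\le\big(\sqrt{1-\eta}-(1-\eta)\big)\rho^L . \tag{4.10}$$
This fixes $A$ and $q$ independently of the method.

We choose a member of $\mathcal F$ while the method runs. Start with $I_1=\{1\}$ and $H_1=\emptyset$. Suppose that the method has just submitted its $j$th point $y^{(j)}$, where $1\le j\le T$, and that $I_1,\dots,I_j$ and $H_1,\dots,H_j$ are fixed.

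For $I\in V$, let $H(I)$ consist of those indices in $G(I)$ at which block $j+1$ of at least one of $y^{(1)},\dots,y^{(j)}$ has its entry in $b_{j+1}(I)W$. Each index in $S$ belongs to $G(I)$ for exactly $M$ intervals $I$, one of each length. The corresponding windows are disjoint, so the index belongs to at most $j$ of the sets $H(I)$. Therefore
$$\sum_{I\in V}|H(I)|\le j|S|\le\eta M|S|=\eta\sum_{I\in V}|G(I)| .$$
Choose $I_{j+1}$ with $|H(I_{j+1})|\le\eta|G(I_{j+1})|$, and put $H_{j+1}=H(I_{j+1})$.

The mapping $\Psi$ is now determined on blocks $1,\dots,j$. We answer the evaluation at $y^{(j)}$ with these functions on those blocks, and with the function $\theta t$ on all other coordinates.

After $T$ answers, $I_1,\dots,I_L$ and $H_1,\dots,H_L$ are fixed, and the method returns $\hat u$. Let $\hat x\in\mathbb R^V$ be its block $L+1$. The mean squared distance to a finite set is smallest at the centroid. Since $D\ge M\ge1/\eta$, we get
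$$\frac1D\sum_{I\in V}\|\hat x-\rho^L\mathbf e_I\|^2\ge\Big(1-\frac1D\Big)\rho^{2L}\ge(1-\eta)\rho^{2L}.$$
Choose $I_{L+1}$ with $\|\hat x-\rho^L\mathbf e_{I_{L+1}}\|\ge\sqrt{1-\eta}\,\rho^L$. This completes the choice of $\Psi\in\mathcal F$, and (4.10) gives the asserted error.

It remains to check that all answers were correct for this $\Psi$. Outside blocks $1,\dots,L$, the true function is $\theta t$, which we always used. In a block $j\le L$, the answers from the $j$th evaluation onwards used the true functions. The first $j-1$ answers used $\theta t$.

A coordinate $i$ of block $j$ whose function differs from $\theta t$ lies in $G(I_j)\setminus H_j$. By the definition of $H_j$, its entries in $y^{(1)},\dots,y^{(j-1)}$ lie outside the closed window $b_j(I_j)W$. By Lemma 4.1, we have $\psi_i(t)=\theta t^2/2$ in a neighborhood of each such entry. Thus the values, integrals and derivatives in all answers were correct. Since the method is deterministic, it returns $\hat u$ on this problem. □

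We can now prove the results announced in Section 1.

**Theorem 4.2.** *For the deterministic methods of Definition 2.1, the following statements hold.*

*(i) For every $\kappa>1$ and $T\ge0$,*
$$\rho_\kappa^{T+1}\le\sup_n\mathcal E(n,\kappa,T)\le2\rho_\kappa^{T/2}.$$

*(ii) If $\kappa\ge16$, $0<\varepsilon\le1/2$ and $n\ge21$, then*
$$N(n,\kappa,\varepsilon)\ge\min\Big\{\frac{\sqrt\kappa}{128}\log\frac1\varepsilon,\ \frac{\log n}{800\log\log n}\Big\}.$$

*(iii) If, in addition to the assumptions of (ii), $\log(\kappa/\varepsilon)\le(\log n)^{1/3}$, then (1.3) holds with absolute constants.*

**Proof.** (i) The upper bound is Theorem 3.1. In Theorem 4.1, take $\theta=\sqrt\kappa/r$, and let $r\uparrow\sqrt\kappa$ and $\eta\downarrow0$. By (4.2),
$$\rho^2\longrightarrow\frac{(\sqrt\kappa-1)^2}{(\sqrt\kappa-1)^2+4\sqrt\kappa}=\rho_\kappa^2 .$$

(ii) First, $N(n,\kappa,\varepsilon)\ge1$. Indeed, for $Q=0$, $p=0$ and $u^{(0)}=\mathbf 1$, the mappings $\Psi(u)=u-\mathbf 1\pm\mathbf e_1$ give admissible problems whose solutions are at distance $2$.

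Let $Y$ be twice the claimed lower bound, and put $L=\lfloor Y\rfloor$. Since $\max\{1,L\}\ge Y/2$, it suffices to show that $N(n,\kappa,\varepsilon)\ge L$ when $L\ge1$. Take
$$T=L-1,\qquad\theta=2,\qquad\eta=\frac1{16},\qquad r=\min\Big\{\frac{\sqrt\kappa}{2},\ \log n\Big\}\ge2 .$$
Then (4.1) holds and $M=16L$. Since $\log n\ge3$, we have $B\le17(\log n)^2\le(\log n)^5$. Hence
$$B^{5M}\le(\log n)^{400L}\le n,$$
and Theorem 4.1 applies. Moreover,
$$\rho^{-2}=1+\frac{8r}{(r-1)^2}\le1+\frac{32}{r},\qquad\text{so}\qquad\rho\ge e^{-16/r}.$$

We also have $L\le r\log(1/\varepsilon)/32$. For $r=\sqrt\kappa/2$, this is part of the definition of $L$. For $r=\log n$, it follows from $L\le r/400$ and $\varepsilon\le1/2$. Every method with $L-1$ outer steps thus has worst-case error at least
$$\tfrac{15}{16}e^{-16L/r}\ge\tfrac{15}{16}\sqrt\varepsilon>\varepsilon .$$

(iii) The assumptions imply $\log n\ge(\log32)^3>16$. We may therefore take $\gamma=(\log n)^{1/4}$ in (3.1), which gives
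$$N(n,\kappa,\varepsilon)\le\frac{4\log n}{\log\log n}+C(\log n)^{11/12}=O\Big(\frac{\log n}{\log\log n}\Big).$$
Together with Theorem 3.1 and (ii), this proves (1.3). □

**Remark 4.1.** The large dimension of Example 4.1 cannot be avoided. Fix $\varepsilon=1/2$ and let $\kappa\to\infty$. By (ii), order $\sqrt\kappa$ outer steps are necessary once $\log n$ is at least a constant times $\sqrt\kappa\log\kappa$. By (3.1) with $\gamma=\kappa^{1/4}$, only $o(\sqrt\kappa)$ steps are needed when $\log n=o(\sqrt\kappa\log\kappa)$. The dimension at which the diagonal form stops improving the order is therefore $\exp(\Theta(\sqrt\kappa\log\kappa))$.

## 5. Conclusions

We have bounded what inner iteration can achieve for the symmetric NCP (1.1) with $\lambda<\mu$, for deterministic methods and Euclidean error. Uniformly in the dimension, the limiting factor $(\kappa-1)/(\kappa+1)$ of [8] cannot be lowered below $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This holds even for entrywise positive matrices, smooth diagonal mappings and methods that use derivatives. Under the assumptions of Theorem 4.2(iii), the optimal number of outer steps has order $\min\{\sqrt\kappa\log(1/\varepsilon),\log n/\log\log n\}$.

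These results count evaluations of $\Phi$ and say nothing about running time. The hard matrices are large, and we do not bound their condition numbers. We have not determined the complexity for randomized methods or for matrices of bounded condition number, nor the sharp order outside the range of Theorem 4.2(iii). The factor of two between the exponents in Theorem 4.2(i) also remains.
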